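\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Limits of Convex Regularizer--Fidelity Models for Uniform\\
Recovery from Corrupted Walsh--Hadamard Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Zhang recommended the $\ell_1/\ell_1$ model for compressive
sensing with erroneous measurements. In this paper, we study how much
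another convex model can gain. The matrix $A$ consists of $m$ rows of
the $n\times n$ Walsh--Hadamard matrix, with randomly permuted and
signed columns. Each measurement is corrupted independently, with a
fixed probability $\rho$, by a symmetric error without atoms. The goal
is to recover all real $s$-sparse signals by minimizing $R(x)+L(b-Ax)$.
Here $R$ and $L$ are arbitrary finite convex functions, fixed before
$b$ is seen, and $R$ does not depend on the column randomization.
For large $s\le\sqrt n$, we prove that every such model needs at least
a constant times $s^2$ measurements, whichever rows are used. For random
rows, and $s$ a power of two between $\log^4n$ and $n^{1/2-c}$, we find
the sharp threshold
\[
m_*=\frac{2\rho}{(1-\rho)^2}\,s^2\log\frac{n}{s^2}.
\]
With $\lambda m_*$ measurements, every such model succeeds with
probability at most $\sqrt\lambda+o(1)$, while for $\lambda>1$ the
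$\ell_1/\ell_1$ model succeeds with probability tending to one. Thus
$\ell_1/\ell_1$ is optimal in this class, including the constant,
although a nonconvex decoder needs only $O(s\log^4n)$ measurements
when $\rho<1/4$.
\end{abstract}

\section{Introduction}

Compressive sensing seeks a sparse signal $\bar x\in\R^n$ from $m<n$
linear measurements. When some of them are wrong, the data take the form
\begin{equation}\label{data}
b=A\bar x+e,
\end{equation}
where $e$ has many zero entries and its other entries may be large.
Yang and Zhang \cite{YZ} developed alternating direction algorithms
for several decoders, among them the $\ell_1/\ell_1$ model
\begin{equation}\label{l1l1}
\min_x\ \|x\|_1+\frac1\nu\|b-Ax\|_1 .
\end{equation}
After numerical comparisons with the $\ell_2$-norm fidelity, they
recommended \eqref{l1l1} for data that may contain impulsive errors.
Their dual algorithms solve all subproblems exactly when $A$ has
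orthonormal rows, and their large-scale tests use randomized partial
Walsh--Hadamard matrices. We ask whether, for such matrices, a different
convex fidelity or regularizer could improve on \eqref{l1l1}.

Below we make this question precise, review what is known about it,
and summarize our answer.

\subsection{Decoding from corrupted measurements}\label{sc:setting}

Let $n=2^d$, and let $H$ be the matrix with entries
$H_{aj}=(-1)^{a\cdot j}$, where $a,j\in\F_2^d$. For a list
$T=(a_1,\dots,a_m)$ of $m<n$ distinct indices, let $H_T$ consist of the
corresponding rows. The encoding matrix is
\[
A=H_TU,
\]
where $U$ is a uniformly random signed permutation matrix. Note that
$AA^\top=nI$. We speak of \emph{random rows} when $T$ is uniformly
distributed and independent of $U$.

The entries of $e$ are independent of each other and of $A$. Each is
zero with probability $1-\rho$, where $0<\rho<1$, and is otherwise drawn
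from a symmetric distribution without atoms. This distribution may be
known to the decoder and may be concentrated arbitrarily close to
$\pm1$.

A \emph{convex model} is a problem
\begin{equation}\label{model}
\min_x\ R(x)+L(b-Ax)
\end{equation}
with convex $R:\R^n\to\R$ and $L:\R^m\to\R$. If $R$ is Lipschitz, we also
allow any proper convex $L:\R^m\to(-\infty,\infty]$, so constrained
denoising is included. Neither function needs to be separable,
symmetric or efficiently computable. Both may depend on $T$, on the
sparsity level and on the error distribution, and $L$ may depend on
$U$. \emph{The regularizer $R$ may not depend on $U$, and neither
function may depend on $\bar x$ or $e$.} If $R$ is invariant under signed
permutations, as the $\ell_1$-norm is, then $U$ plays no role and may be
taken to be $I$.

Given $A$ and $e$, we consider two meanings of success at sparsity
level $s$.
\begin{enumerate}
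\item[(E)] \emph{Exact recovery.} Every $s$-sparse $\bar x$ is the unique
minimizer of \eqref{model} for $b=A\bar x+e$.
\item[(A)] \emph{Asymptotic recovery}, considered only for Lipschitz $R$
and finite $L$. For every $s$-sparse $\bar x$, the set $X_\tau$ of
minimizers for $b=\tau(A\bar x+e)$ is nonempty for large $\tau$, and
$\sup_{x\in X_\tau}\|x/\tau-\bar x\|_2\to0$ as $\tau\to\infty$.
\end{enumerate}
The second is meant for smooth fidelities such as Huber's, from which
exact recovery is not expected. We fix either meaning and write $\cE_s$
for the event of success. All results hold for both.

\subsection{Some existing results}

Without errors, basis pursuit recovers all $s$-sparse signals from
$O(s\log^4n)$ random rows of $H$ \cite{RV,FR}. For Gaussian matrices, Li
\cite{Li} showed that \eqref{l1l1} tolerates a small constant fraction of
errors with a number of measurements that remains nearly linear in
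$s$. For bounded orthonormal systems, Li \cite{Li} and Nguyen and Tran
\cite{NT} obtained nearly linear bounds for a single signal with random
signs.

Arbitrary signals are harder. The indicator of a subgroup of size $s$
has a transform supported on a fraction $1/s$ of the frequencies. This
is the extremal case of the uncertainty principle \cite{DS}, and it rules
out a constant fraction of adversarially placed errors. Su \cite{Su}
observed that such a signal also defeats \eqref{l1l1} for the full
Fourier matrix and a restricted range of weights. For randomly placed
errors with arbitrary values and $\rho<1/2$, Chen and De \cite{CD}
analyzed a linear program that uses $\widetilde O(s^2\log n)$
measurements. They pointed to the same signals as the difficulty in
their analysis.

The lower bound closest to ours in method is due to Compton and
Schramm \cite[Section~4.3]{CS}. It concerns convex M-estimators for linear
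regression in which some observations are noiseless. Their loss is a
sum of copies of one scalar function, and they compare its kink at
zero with its slopes elsewhere. Lemma~\ref{lem:kink} below makes this
comparison for nonseparable functions. We know of no earlier
lower bound for \eqref{data} that covers arbitrary convex $R$ and $L$ and
has a matching constant.

\subsection{Contributions}

Our main contribution is a lower bound for the whole class of convex
models defined in Section~\ref{sc:setting}. For every list of rows and
every power of two $s\in[4,\sqrt n]$, Theorem~\ref{thm:any} gives
\[
\Prob(\cE_s)\le\frac{1-\rho}{s}\sqrt{\frac m\rho}+\frac2{\sqrt s}.
\]
For random rows and fixed $\rho$, the critical sparsity is
\begin{equation}\label{sstar}
s_*=(1-\rho)\sqrt{\frac{m}{2\rho\kappa}},\qquad \kappa=\log\frac nm .
\end{equation}
If $\kappa\to\infty$ and $m/\kappa\to\infty$, then
$\Prob(\cE_s)\le s_*/s+o(1)$ for every convex model and every power of
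two $s$ (Theorem~\ref{thm:random}). Conversely, if $m\ge\log^8n$ and
$\kappa/\log\log n\to\infty$, then \eqref{l1l1} with an explicit $\nu$
recovers all signals of sparsity at most $(1-\varepsilon)s_*$, with
probability tending to one (Theorem~\ref{thm:upper}).

The lower bound rests on a simple mechanism. A fidelity resists the pull
of the regularizer through its kinks at the correct measurements.
Convexity turns these kinks into slopes at the wrong measurements, and
the regularizer must absorb those slopes. The total size of the kinks is
therefore limited, and some $s$-sparse signals can use only a fraction
$1/s$ of that total.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $h_J$ for the
restriction of $h$ to an index set $J$, and $\sigma=\sign(e)$, with
$\sign(0)=0$. Logarithms are natural, and limits are taken as
$n\to\infty$ unless stated otherwise. The recession function of a finite
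convex function $f$ is $f^\infty(h)=\lim_{t\to\infty}f(th)/t$. It is
sublinear, may take the value $+\infty$, and satisfies
$f(x+h)\le f(x)+f^\infty(h)$ \cite[Theorem~8.5]{Rock}. Upper bounds on
$\Prob(\cE_s)$ hold for outer probability.

\subsection{Organization}

Section~\ref{sc:lower} derives the lower bounds. Section~\ref{sc:choice}
compares them with the $\ell_1/\ell_1$ model and with a nonconvex decoder.
Section~\ref{sc:end} lists what remains open. Two longer proofs are placed
in the appendices.

\section{Lower bounds for convex models}\label{sc:lower}

We begin with two lemmas that hold for any fixed $m\times n$ matrix
$A$ of rank $m<n$. We then apply them to Walsh--Hadamard matrices.

\subsection{General framework}

For a convex function $V:\R^m\to\R$ with one-sided partial derivatives
$\partial_i^\pm V$, define the size of its $i$th kink by
\[
\omega_i(b)=\tfrac12\bigl(\partial_i^+V(b)-\partial_i^-V(b)\bigr)\ge0 .
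\]

\begin{lemma}\label{lem:kink}
If $V$ is convex and Lipschitz, then
\[
\E\sum_{i=1}^m\omega_i(e)\le\frac{1-\rho}{\rho}\,\E V^\infty(\sigma).
\]
\end{lemma}

\begin{proof}
Fix $i$, condition on the other entries of $e$, and regard $V$ as a convex
function $\varphi$ of $e_i$. Put
$w=\frac12(\varphi'(0+)-\varphi'(0-))$. The function $\varphi$ is
differentiable outside a countable set, and the nonzero errors have no
atoms. Hence $\varphi'(e_i)$ exists almost surely on $\{e_i\ne0\}$, and
the conditional mean of $\omega_i(e)$ is $(1-\rho)w$.

We have $\varphi'\ge\varphi'(0+)$ on the positive axis and
$\varphi'\le\varphi'(0-)$ on the negative axis. The conditional mean of
$\one_{\{e_i\ne0\}}\sigma_i\varphi'(e_i)$ is therefore at least $\rho w$.
Summing over $i$ gives
\[
\E\sum_i\omega_i(e)\le\frac{1-\rho}{\rho}\,
\E\sum_{i:\,e_i\ne0}\sigma_i\,\partial_iV(e).
\]
For any $y\in\partial V(e)$, the last sum equals
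$\langle y,\sigma\rangle\le V(e+\sigma)-V(e)\le V^\infty(\sigma)$.
\end{proof}

We apply this to an optimal value function built from the model. When
$R^\infty$ is finite, define the seminorm
\[
\|h\|_R=\tfrac12\bigl(R^\infty(h)+R^\infty(-h)\bigr).
\]

\begin{lemma}\label{lem:value}
Fix $A$, $s\ge1$ and a convex model that succeeds for at least one error
vector. Then $R^\infty$ is finite and $\|\cdot\|_R$ is not identically
zero. Moreover, there is a convex Lipschitz function $V$, not depending on
$e$, such that
\begin{equation}\label{Vrec}
V^\infty(Ah)\le R^\infty(h)\qquad\text{for all }h,
\end{equation}
and, for every $e$ at which the model succeeds,
\begin{equation}\label{Vkink}
\|\xi\|_R\le\sum_{i=1}^m|(A\xi)_i|\,\omega_i(e)
\qquad\text{for all $s$-sparse }\xi .
\end{equation}
\end{lemma}

\begin{proof}
Put $L_0=L$ in case (E) and $L_0=L^\infty$ in case (A). Let the model
succeed at $e$. We first show that $R^\infty$ and $L_0(e)$ are finite and
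that
\begin{equation}\label{limitopt}
R^\infty(\xi)+L_0(e)\le R^\infty(\xi+h)+L_0(e-Ah)
\end{equation}
for all $h$ and all $s$-sparse $\xi$.

In case (E), $L(e)$ is finite, and recovery of $t\xi$ gives
\[
R(t\xi)+L(e)\le R(t\xi+h)+L(e-Ah)
\le R((t-1)\xi)+R^\infty(\xi+h)+L(e-Ah).
\]
As $t\to\infty$, the difference $R(t\xi)-R((t-1)\xi)$ increases to
$R^\infty(\xi)$, which proves \eqref{limitopt}. If $R$ is Lipschitz, then
$R^\infty$ is finite. Otherwise $L$ is finite, and the choice $h=-\xi$
shows that $R^\infty$ is finite on all signed coordinate vectors, hence
everywhere.

In case (A), take $x_\tau\in X_\tau$ for the signal $\xi$, and write its
residual as $\tau v_\tau$. Then $v_\tau\to e$, and
$R(x_\tau)/\tau\to R^\infty(\xi)$ because $R$ is Lipschitz. For $\tau>t>0$,
convexity gives
\[
\frac{L(\tau v_\tau)-L(0)}{\tau}\ge\frac{L(tv_\tau)-L(0)}{t}.
\]
Letting $\tau\to\infty$ and then $t\to\infty$ shows that
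$\liminf L(\tau v_\tau)/\tau\ge L^\infty(e)$. Comparing $x_\tau$ with
$\tau(\xi+h)$ now yields \eqref{limitopt}. A choice of $h$ with $Ah=e$
shows that $L_0(e)$ is finite.

In both cases, $\|\cdot\|_R\equiv0$ would make $R$ affine. The objective
would then be affine along $\ker A\ne\{0\}$, so its set of minimizers
would be empty or contain a line. This contradicts success.

Now define the convex function
\[
V(b)=\inf_x\,\{R^\infty(x)+L_0(b-Ax)\}.
\]
Sublinearity of $R^\infty$ gives
\begin{equation}\label{Vlip}
V(b+Ah)\le V(b)+R^\infty(h).
\end{equation}
By \eqref{limitopt}, $V(e+A\xi)=L_0(e)+R^\infty(\xi)$ for every $s$-sparse
$\xi$. In particular $V(e)$ is finite. Since $A$ is onto, \eqref{Vlip}
shows that $V$ is finite and Lipschitz, and it implies \eqref{Vrec}.
Finally, the directional derivative $V'(e;\cdot)$ is sublinear, so
\[
2\|\xi\|_R=V'(e;A\xi)+V'(e;-A\xi)\le2\sum_i|(A\xi)_i|\,\omega_i(e).
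\qedhere
\]
\end{proof}

\subsection{Applying the framework to arbitrary rows}\label{sc:any}

Fix $T$, and let $s=2^r$ with $4\le s\le\sqrt n$. By
Lemma~\ref{lem:value}, we may assume that $\|\cdot\|_R$ is a nonzero
seminorm, since otherwise $\cE_s$ is empty. This seminorm does not depend
on $U$.

Split each index as $j=(j',j'')\in\F_2^r\times\F_2^{d-r}$. Our test
signals come from the $n$ Walsh wave packets
\[
\xi_{c,k}(j)=(-1)^{c\cdot j'}\one_{\{j''=k\}},
\qquad c\in\F_2^r,\quad k\in\F_2^{d-r}.
\]
They are $s$-sparse and satisfy
$(H\xi_{c,k})_a=s(-1)^{a''\cdot k}\one_{\{a'=c\}}$. Consequently
$\sum_{c,k}|(H\xi_{c,k})_a|=n$ for every row $a$. Averaging \eqref{Vkink}
over the signals $U^\top\xi_{c,k}$ shows that success implies
\begin{equation}\label{Wdef}
W:=\frac1n\sum_{c,k}\|U^\top\xi_{c,k}\|_R\le\sum_{i=1}^m\omega_i(e).
\end{equation}

To bound the right-hand side, introduce the norms
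\[
|x|_s=\max\{\|x\|_1,\ s\|x\|_\infty\},\qquad
\|v\|_T=\min\{|x|_s:\ H_Tx=v\}.
\]
The vector $x=H_T^\top v/n$ satisfies $H_Tx=v$ and $\|x\|=\|v\|/\sqrt n$.
Since $s\le\sqrt n$, it follows that
\begin{equation}\label{trivial}
\|v\|_T\le\|v\| .
\end{equation}
Let $x(\sigma)$ attain $\|\sigma\|_T$, and let $p(U)$ be the probability of
success given $U$. By \eqref{Vrec},
\[
\tfrac12\bigl(V^\infty(\sigma)+V^\infty(-\sigma)\bigr)
\le\|U^\top x(\sigma)\|_R .
\]
The distribution of $\sigma$ is symmetric, so \eqref{Wdef} and
Lemma~\ref{lem:kink} give
\begin{equation}\label{givenU}
p(U)\,W\le\frac{1-\rho}{\rho}\,\E_\sigma\|U^\top x(\sigma)\|_R .
\end{equation}
This also holds trivially when the model never succeeds for the given
$U$. The fidelity no longer appears on the right-hand side.

We next remove the regularizer by averaging over $U$. The number
$\mu=\E_U\|U^\top\xi\|_R$ is the same for all vectors $\xi$ with exactly
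$s$ entries $\pm1$ and all other entries zero. It is positive because
these vectors span $\R^n$. Their convex hull is $\{x:|x|_s\le s\}$, and
therefore
\begin{equation}\label{symm}
\E W=\mu,\qquad \E_U\|U^\top x\|_R\le\frac{\mu}{s}\,|x|_s .
\end{equation}
Since $p(U)$ may be correlated with $W$, we also need $W$ to be
concentrated. This is true for every seminorm.

\begin{lemma}\label{lem:conc}
For every seminorm $\|\cdot\|_R$ on $\R^n$ and every power of two
$s\in[4,\sqrt n]$, we have $\E|W-\mu|\le4\mu/\sqrt s$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

We have $p(U)\le p(U)W/\mu+(1-W/\mu)_+$, and the last term has mean
$\E|W-\mu|/(2\mu)$. Combining \eqref{givenU}, \eqref{symm} and
Lemma~\ref{lem:conc} gives
\begin{equation}\label{master}
\Prob(\cE_s)\le\frac{1-\rho}{\rho s}\,\E\|\sigma\|_T+\frac2{\sqrt s}.
\end{equation}

\begin{theorem}\label{thm:any}
Let $T$ be any list of $m<n$ distinct rows, let $0<\rho<1$, and let
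$s\in[4,\sqrt n]$ be a power of two. Every convex model in the sense of
Section~\ref{sc:setting} satisfies
\[
\Prob(\cE_s)\le\frac{1-\rho}{s}\sqrt{\frac m\rho}+\frac2{\sqrt s}.
\]
If $R$ is invariant under signed permutations, the bound holds for each
fixed $U$ and without the last term.
\end{theorem}

\begin{proof}
By \eqref{trivial}, $\E\|\sigma\|_T\le\E\|\sigma\|\le\sqrt{\rho m}$. Insert
this into \eqref{master}. For invariant $R$, the relations \eqref{symm}
hold without expectations, so \eqref{givenU} gives the result directly.
\end{proof}

\subsection{Applying the framework to random rows}

For random rows, \eqref{trivial} can be improved by a factor
$\sqrt{2\kappa}$ at the vector $\sigma$. This is an average-case
analogue of the $\ell_1$-quotient property of Gaussian matrices
\cite{Woj}. The proof uses the second moment argument familiar from random
linear codes.

\begin{lemma}\label{lem:quot}
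Let the rows be random and $\rho$ be fixed. Suppose that
$\kappa\to\infty$ and $m/\kappa\to\infty$. Uniformly in $s\le\sqrt m$,
\[
\E\|\sigma\|_T\le(1+o(1))\sqrt{\frac{\rho m}{2\kappa}} .
\]
\end{lemma}

\begin{proof}
Let $q=\|\sigma\|^2$. By \eqref{trivial} and Chernoff's bound, the event
$q<\rho m/2$ contributes at most $\sqrt m\exp(-\rho m/8)=o(1)$. Fix $\sigma$
with $q\ge\rho m/2$, fix $\varepsilon\in(0,1)$, and put
$t=(1-\varepsilon)\sqrt{2q\kappa}$.

Let $X$ be uniform on $\{\pm1\}^m$, and let
$P=\Prob(\langle\sigma,X\rangle\ge t)$. Since $t/\sqrt q\to\infty$ and
$t/q\to0$, the moderate deviation principle \cite[Theorem~3.7.1]{DZ}
gives $\log P=-(1+o(1))t^2/(2q)$, uniformly in $q\in[\rho m/2,m]$. Hence
\[
\theta:=\frac{m}{(n-1)P}
=\exp\bigl(-\kappa+(1-\varepsilon)^2\kappa+o(\kappa)\bigr)\to0 .
\]
By symmetry, $\E[X\one_{\{\langle\sigma,X\rangle\ge t\}}]=\gamma\sigma$ for
a scalar $\gamma$. Taking the inner product with $\sigma$ gives
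$\gamma\ge tP/q$.

First draw $m$ rows of $H$ independently, and call the resulting matrix
$H'$. Two distinct nonzero elements of $\F_2^d$ are linearly independent.
The columns $X_j$ of $H'$ with $j\ne0$ are therefore pairwise independent
copies of $X$. Set $x_0=0$ and
\[
x_j=\frac{\one_{\{\langle\sigma,X_j\rangle\ge t\}}}{(n-1)\gamma}
\qquad(j\ne0).
\]
Then $\E H'x=\sigma$ and
\[
\E\|x\|_1\le\frac qt,\qquad
s\|x\|_\infty\le\theta\,\frac qt,\qquad
\E\|H'x-\sigma\|^2\le m\,\E\|x\|^2\le\theta\,\frac{q^2}{t^2},
\]
where the third estimate uses pairwise independence.

Keep the first occurrence of each row of $H'$. Replace the repetitions
by distinct rows drawn uniformly from those that do not occur in $H'$.
By symmetry, the resulting list $T$ is uniformly distributed. Each
position is replaced with probability at most $m/n$. Given $H'$, a
replacement is uniform on at least $n-m$ rows. Parseval's identity thus
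bounds the conditional mean of $(H_Tx)_i^2$ at a replaced position by
$n\|x\|^2/(n-m)\le2\|x\|^2$. It follows that
\[
\E\|H_Tx-\sigma\|^2\le5\theta\,\frac{q^2}{t^2}+\frac{2qm}{n}
=o\Bigl(\frac{q^2}{t^2}\Bigr),
\]
because $m/n=o(1/\kappa)$. By \eqref{trivial},
$\|\sigma\|_T\le|x|_s+\|H_Tx-\sigma\|$, and so
\[
\E_T\|\sigma\|_T\le\frac{1+o(1)}{1-\varepsilon}\sqrt{\frac{q}{2\kappa}} .
\]
Finally, $\E\sqrt q\le\sqrt{\rho m}$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:random}
Let the rows be random and $\rho\in(0,1)$ be fixed. Suppose that
$\kappa\to\infty$ and $m/\kappa\to\infty$, and define $s_*$ by
\eqref{sstar}. Then
\[
\Prob(\cE_s)\le\frac{s_*}{s}+o(1),
\]
uniformly over all powers of two $s$ and all convex models in the sense
of Section~\ref{sc:setting}.
\end{theorem}

\begin{proof}
The assumptions give $s_*\to\infty$ and $s_*=o(\sqrt m)$. For $s<s_*$
there is nothing to prove. For $s_*\le s\le\sqrt m$, average
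\eqref{master} over $T$ and apply Lemma~\ref{lem:quot}. For $s>\sqrt m$,
let $s'$ be the power of two in $(\sqrt m/2,\sqrt m]$. Then
$\Prob(\cE_s)\le\Prob(\cE_{s'})=o(1)$.
\end{proof}

\begin{remark}\label{rem:fixed}
For $R=\|\cdot\|_1$ and $U=I$, the obstruction already applies to a fixed
signal. Define $V$ as in case (E), and suppose only that $\xi$ and $-\xi$
are recovered exactly. Then $V(e\pm A\xi)\ge V(e)+\|\xi\|_1$. By
\eqref{Vlip}, $V$ is affine on both segments from $e$ to $e\pm A\xi$, so
\eqref{Vkink} holds for this $\xi$. The bounds of Theorems~\ref{thm:any}
and~\ref{thm:random} therefore apply to the average, over $(c,k)$, of the
probability that $\pm\xi_{c,k}$ are both recovered. If the bound is
$\beta$, one of these signals fails with probability at least
$(1-\beta)/2$. Thus no convex fidelity extends the nearly linear
guarantees of \cite{Li,NT} from random signs to arbitrary signals.
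\end{remark}

\section{Choice of decoding models}\label{sc:choice}

We now show that \eqref{l1l1} reaches the limit in
Theorem~\ref{thm:random}, and that a nonconvex decoder passes it. We use
two known results. Let $B$ consist of $k$ rows of $H$, drawn independently
and uniformly, and let $C_0,c_0>0$ be suitable absolute constants.
\begin{enumerate}
\item[(F1)] If $0<\delta<1$ and $k\ge C_0\delta^{-2}s\log^4n$, then, except
with probability at most $n^{-\log^3n}$, all $2s$-sparse $h$ satisfy
$\bigl|\|Bh\|^2/k-\|h\|^2\bigr|\le\delta\|h\|^2$. See \cite{RV} and
\cite[Theorem~12.31]{FR}.
\item[(F2)] If $k\ge C_0s\log^4n$, then, except with probability at most
$2\exp(-c_0\log^2n)$, all $2s$-sparse $h$ satisfy
$\bigl|\|Bh\|_1/k-\|Hh\|_1/n\bigr|\le\frac12\|Hh\|_1/n$. This is a special
case of \cite[Theorem~1.1]{DT}.
\end{enumerate}
Both transfer to distinct rows. In each case the largest relative
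deviation $\Delta$ is at most $2s$, and it is a convex function of the
vector of row multiplicities. By Hoeffding's comparison theorem
\cite{Hoef,GN}, sampling without replacement does not increase
$\E(\Delta-u)_+$ for any $u$. By Markov's inequality, both conclusions then
hold for distinct rows with probability $1-o(1)$, after $1/n$ is added to
the permitted relative deviation.

\begin{theorem}\label{thm:upper}
Fix $\rho,\varepsilon\in(0,1)$, and let the rows be random. Suppose that
$m\ge\log^8n$ and $\kappa/\log\log n\to\infty$. With probability
$1-o(1)$, model \eqref{l1l1} with
\[
\nu=(1+\varepsilon)\sqrt{2\rho m\kappa}
\]
recovers exactly all signals with at most $(1-\varepsilon)s_*$ nonzero
entries.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The proof uses only the signs of the errors, so Theorem~\ref{thm:upper}
also covers impulses equal to $\pm1$. If $A$ and $b$ are divided by
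$\sqrt n$ to match the normalization in \cite{YZ}, the parameter becomes
$\nu/\sqrt n$.
\end{remark}

\begin{corollary}\label{cor:sharp}
Fix $\rho\in(0,1)$ and $c,\lambda>0$. Let $s$ be a power of two with
$\log^4n\le s\le n^{1/2-c}$, and take $m=\lceil\lambda m_*\rceil$ random
rows, where
\[
m_*=\frac{2\rho}{(1-\rho)^2}\,s^2\log\frac n{s^2}.
\]
Every convex model in the sense of Section~\ref{sc:setting} satisfies
$\Prob(\cE_s)\le\sqrt\lambda+o(1)$. If $\lambda>1$, then \eqref{l1l1} with
a suitable $\nu$ satisfies $\Prob(\cE_s)\to1$.
\end{corollary}

\begin{proof}
Here $\kappa\sim\log(n/s^2)\ge2c\log n$, so $s_*/s\to\sqrt\lambda$. Apply
Theorem~\ref{thm:random}, and Theorem~\ref{thm:upper} with
$(1-\varepsilon)\sqrt\lambda>1$. For \eqref{l1l1}, the two meanings of
success coincide by homogeneity.
\end{proof}

\begin{remark}\label{rem:nonconvex}
Far fewer measurements determine the signal. Consider the nonconvex
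decoder, discussed in \cite{CD}, that minimizes $\|b-Ax\|_1$ over
$s$-sparse $x$. Fix $\rho<1/4$, and take $m\ge C_\rho s\log^4n$ random rows
with $C_\rho$ large. Let $A_Q$ and $A_C$ consist of the corrupted and the
correct rows. Since $\frac32\rho<\frac12(1-\rho)$, applying (F2) to each
shows that, with probability $1-o(1)$,
\[
\|e-Ah\|_1-\|e\|_1\ge\|A_Ch\|_1-\|A_Qh\|_1>0
\]
for all nonzero $2s$-sparse $h$. This decoder then recovers all $s$-sparse
signals.
\end{remark}

\section{Concluding remarks}\label{sc:end}

In the regime of Corollary~\ref{cor:sharp}, no convex model of the class
studied here recovers all sparse signals from asymptotically fewer
measurements than the $\ell_1/\ell_1$ model. This supports the
recommendation of Yang and Zhang against a much larger set of
competitors than they tested. It also shows that a fixed fraction of
random errors raises the cost of uniform recovery by such models from
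nearly linear to quadratic in the sparsity.

Several cases are not covered. The lower bounds say nothing about a
regularizer designed for the realized matrix $U$, for example one built
from the signals $U^\top\xi_{c,k}$. They also exclude parameters tuned to
the data, sequences of convex problems, and error distributions with
atoms away from zero. When $s$ is not a power of two, rounding down loses
a factor of at most two in the sparsity. Finally, we have not determined
whether the bound $\sqrt\lambda+o(1)$ can be replaced by $o(1)$ for
$\lambda<1$, nor the sharp constant when $m$ is proportional to $n$.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Write $(U^\top x)_{\pi(j)}=\zeta_{\pi(j)}x_j$, where $\pi$ is a uniform
permutation and $\zeta$ is an independent vector of uniform signs. The
sets $B_k=\pi(\{j:j''=k\})$ form a random partition into blocks of size
$s$. For an index set $B$, let $F(B)=\E_\zeta\|\zeta_B\|_R$, where $\zeta_B$
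is extended by zero. Put $\Phi=\sum_kF(B_k)$, so that
$\E[W\mid\pi]=s\Phi/n$.

\medskip\noindent
\emph{Step 1: fluctuation within a block.}
Condition on the set $B=B_k$, and expand
\[
f(\zeta)=\|\zeta_B\|_R=\sum_{I\subset B}\hat f(I)\prod_{i\in I}\zeta_i .
\]
We use the argument behind the Khintchine--Kahane inequality of Lata\l a
and Oleszkiewicz \cite{LO}. Let $\zeta^i$ be $\zeta$ with its $i$th sign
reversed. Since $\sum_{i\in B}\zeta^i_B=(s-2)\zeta_B$, we have
$\frac12\sum_{i\in B}(f(\zeta)-f(\zeta^i))\le f(\zeta)$. Multiplying by $f$
and averaging gives $\sum_I|I|\hat f(I)^2\le\E f^2$. As $f$ is even, it has
no terms of degree one, and so $2\Var f\le\E f^2$. Therefore
\begin{equation}\label{LO}
\Var f\le F(B)^2,\qquad \hat f(B)^2\le\frac2sF(B)^2 .
\end{equation}

Given $B$, the labeling $\phi(\pi(j))=j'$ is a uniform bijection from $B$
to $\F_2^r$. Averaging over the characters of $\F_2^r$ gives
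\[
\bar f:=\frac1s\sum_c\|U^\top\xi_{c,k}\|_R
=\sum_{I\subset B}\hat f(I)\,
\one_{\{\sum_{i\in I}\phi(i)=0\}}\prod_{i\in I}\zeta_i .
\]
For $1\le|I|\le s/2$, expose all labels in $I$ but one. The sum then
vanishes with probability at most $1/(s-|I|+1)\le2/s$. Since $r\ge2$, the
elements of $\F_2^r$ sum to zero, so passing to complements gives the same
bound for $s/2<|I|<s$. By \eqref{LO},
\[
\E(\bar f-F(B))^2\le\frac2s\Var f+\hat f(B)^2\le\frac4sF(B)^2 .
\]
Taking square roots and summing over the blocks, we obtain
\begin{equation}\label{step1}
\E|W-s\Phi/n|\le2\mu/\sqrt s .
\end{equation}

\medskip\noindent
\emph{Step 2: fluctuation of the partition.}
The set function $F$ is monotone by Jensen's inequality and subadditive
by the triangle inequality. For $i$ in a block $B$, put
$\theta_i=F(B)-F(B\setminus\{i\})\ge0$. The identity
$\sum_{i\in B}\zeta_{B\setminus\{i\}}=(s-1)\zeta_B$ gives
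$\sum_{i\in B}\theta_i\le F(B)$.

Let $\Phi^{il}$ be the value of $\Phi$ after the indices $i$ and $l$ are
exchanged. Nothing changes if they lie in the same block, so let $i\in B$
and $l\in B'\ne B$. Monotonicity gives $\Phi-\Phi^{il}\le\theta_i+\theta_l$.
The two new blocks also contribute at least
$F(B\setminus\{i\})+F(\{i\})\ge F(B)$, and likewise at least $F(B')$. Hence
$\Phi-\Phi^{il}\le\min\{F(B),F(B')\}$. Multiplying the two bounds gives
\[
(\Phi-\Phi^{il})_+^2\le\theta_iF(B')+\theta_lF(B).
\]
The sum of the right-hand side over unordered pairs is at most
$(\sum_i\theta_i)\,s\Phi\le s\Phi^2$.

The random transposition walk, which picks an ordered pair uniformly from
all $n^2$ pairs, has spectral gap $2/n$ \cite{DSh}. Its Poincar\'e
inequality gives
\[
\Var\Phi\le\frac1n\sum_{\{i,l\}}\E(\Phi-\Phi^{il})_+^2\le\frac sn\,\E\Phi^2 .
\]
Thus $\Var\Phi\le\frac{s}{n-s}(\E\Phi)^2\le\frac4s(\E\Phi)^2$, because
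$n\ge s^2$. It follows that $\E|s\Phi/n-\mu|\le2\mu/\sqrt s$. Together with
\eqref{step1}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We may take $U=I$ and $s=\lfloor(1-\varepsilon)s_*\rfloor$. Condition on
the support $Q$ of $e$. Let $C$ be its complement, and put $q=|Q|$ and
$p=|C|$. We may assume that $|q-\rho m|\le m^{2/3}$, which has probability
$1-o(1)$. Set
\[
Z=A_Q^\top\sigma_Q,\qquad M=\frac1pA_C^\top A_C,\qquad
t=\Bigl(1+\frac\varepsilon2\Bigr)\sqrt{2\rho m\kappa},\qquad
\delta=\kappa^{-1/5}.
\]
Let $\psi(u)=\sign(u)(|u|-t)_+$, applied entrywise to vectors. Throughout,
$n$ is large. We then have
\begin{equation}\label{params}
\nu-t\ge\frac{\varepsilon\nu}{4},\qquad
\frac{(1-\delta)p}{s\nu}\ge1+\varepsilon^2,\qquad s\ge\log^2n,
\end{equation}
where the middle inequality holds because
$p/(s\nu)\to1/(1-\varepsilon^2)$. Moreover, $m/s$ has order
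$\sqrt{m\kappa}\ge\sqrt\kappa\log^4n$. By (F1), with probability $1-o(1)$,
\begin{equation}\label{rip}
\|(I-M)_{J,J}\|\le\delta\ \text{ for }|J|\le2s,\qquad
\|A_Qv\|^2\le2m\|v\|^2\ \text{ for $s$-sparse }v .
\end{equation}

\medskip\noindent
\emph{Step 1: the correct rows cancel the large entries of $Z$.}
We show that, with probability $1-o(1)$,
\begin{equation}\label{cancel}
\|A_C\psi(Z)\|_\infty\le\delta p,\qquad
\|(I-M)\psi(Z)\|_\infty\le\delta\nu .
\end{equation}
Condition on $A_C$, and label the corrupted positions $1,\dots,q$. Let
$\mathcal F_i$ be generated by $(a_l,\sigma_l)_{l\le i}$. For each $j$, the
process $Z_j^i=\sum_{l\le i}\sigma_lH_{a_lj}$ is a simple random walk in
this filtration. Let $G_k$ be a sum of $k$ independent uniform signs, and
put $\psi_i(u)=\E\psi(u+G_{q-i})$.

Fix $v$ with $\|v\|_\infty\le1$. The martingale $\sum_jv_j\psi_i(Z_j^i)$
starts at $0$ and ends at $\langle v,\psi(Z)\rangle$. Its $i$th increment is
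\[
\sigma_i\sum_jv_jc_j^iH_{a_ij},\qquad
c_j^i=\tfrac12\bigl(\psi_i(Z_j^{i-1}+1)-\psi_i(Z_j^{i-1}-1)\bigr)\in[0,1].
\]
With $\chi(u)=\frac12(\psi(u+1)-\psi(u-1))$, we have
$c_j^i=\E[\chi(Z_j^{q-1})\mid\mathcal F_{i-1}]$. Hence $D_i=\sum_jc_j^i$ is
a nonnegative martingale in the filtration $(\mathcal F_{i-1})$, and
\[
\E D_i\le n\,\Prob(|G_{q-1}|>t-1)
\le2n\exp\Bigl(-\frac{(t-1)^2}{2q}\Bigr)\le2m\exp(-\varepsilon\kappa).
\]
Put $D=m/\log^4n$. By Doob's inequality, $\max_iD_i\le D$ except with
probability at most $2\exp(-\varepsilon\kappa)\log^4n=o(1)$. This event does
not depend on $v$.

Multiply the $i$th increment by the predictable factor
$\one_{\{D_i\le D\}}$. The result is bounded by $D$. Given the past, $a_i$
is uniform on at least $n-m$ rows. By Parseval's identity, the conditional
variance is therefore at most $2\sum_j(c_j^i)^2\one_{\{D_i\le D\}}\le2D$.
Freedman's inequality \cite{Free} bounds the probability that the modified
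sum exceeds $u=m/\log n$ in absolute value by
\[
2\exp\Bigl(-\frac{u^2}{2(2mD+Du)}\Bigr)\le2\exp\Bigl(-\frac{\log^2n}{6}\Bigr).
\]
Thus, for any $2n$ vectors $v$ determined by $A_C$, with probability
$1-o(1)$ all of them satisfy
\[
|\langle v,\psi(Z)\rangle|\le\|v\|_\infty\,m/\log n .
\]
Apply this to the rows of $A_C$ and of $I-M$. The diagonal of $I-M$ is
zero, and $M_{jl}$ depends only on $j+l$. By Hoeffding's inequality for
sampling without replacement \cite{Hoef}, all off-diagonal entries have
absolute value at most $2\sqrt{(\log n)/p}$, except with probability at
most $2/n$. This proves \eqref{cancel}.

\medskip\noindent
\emph{Step 2: a consequence of restricted isometry.}
For $h\ne0$, put $\alpha=s\|A_Ch\|_1/p$ and $z=Mh$. Call $h$
\emph{normalized} if $\alpha+\|h\|_1=1$. The vector $sz$ is a combination
of rows of $H$ whose coefficients have $\ell_1$-norm $\alpha$. In particular,
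$\|z\|_\infty\le\alpha/s$.

As in the analysis of the Dantzig selector \cite{CT}, split the indices
into groups $S_0,S_1,\dots$ of size $s$ (the last may be smaller) in order
of decreasing $|h_j|$. Then $\sum_{k\ge1}\|h_{S_k}\|\le\|h\|_1/\sqrt s$. By
\eqref{rip},
\[
\|(h-z)_J\|\le\delta\bigl(\|h_{S_0}\|+\|h\|_1/\sqrt s\bigr)
\qquad\text{for }|J|\le s .
\]
The choice $J=S_0$ shows that the expression in parentheses is at most
$(\alpha+\|h\|_1)/((1-\delta)\sqrt s)$. For normalized $h$ we conclude that
\begin{equation}\label{close}
\|(h-z)_J\|_1\le2\delta\quad\text{and}\quad
\|h_J\|_1\le\alpha+2\delta\qquad\text{for }|J|\le s .
\end{equation}

\medskip\noindent
\emph{Step 3: the errors contribute little on the support.}
Put $\eta=\varepsilon^2/32$. We show that, with probability $1-o(1)$, all
normalized $h$ and all sets $S$ of size $s$ satisfy
\begin{equation}\label{Theta}
\Theta:=\sum_{j\in S}\min\{|Z_j|/\nu,\,1\}\,|z_j|\le4\eta .
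\end{equation}
We use Maurey's empirical method, as in \cite{RV}. Let
$k=\lceil4\eta^{-2}\log n\rceil$. Since $\alpha\le1$, the vector $sz$ lies in
the convex hull of the signed rows of $H$. Sample $k$ signed rows from a
distribution with mean $sz$. By Hoeffding's inequality, their average
$\tilde z$ satisfies $\|sz-\tilde z\|_\infty\le\eta$ with probability at
least $1-2/n$. Fix such a $\tilde z$, and put
$J=\{j:|\tilde z_j|>2\eta\}$. Then $|z_j|>\eta/s$ on $J$, and
$|z_j|\le3\eta/s$ outside $J$. Since $\|z\|_\infty\le1/s$,
\begin{equation}\label{ThetaJ}
\Theta\le3\eta+\frac{\|Z_{S\cap J}\|_1}{s\nu}.
\end{equation}

By \eqref{close}, every subset of $J$ of size $s$ carries at least
$\eta-2\delta\ge\eta/2$ of the $\ell_1$-norm of $h$. Hence $|J|\le3s/\eta$.
Thus $J$ belongs to a deterministic family of at most $(2n)^k$ sets, each
of size at most $3s/\eta$. Consider the $s$-sparse vectors
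$v\in\{0,\pm1\}^n$ supported in a member of this family. Because
$s\ge\log^2n$, their number is at most
$(2n)^k3^{3s/\eta}\le\exp(C_\eta s)$, with $C_\eta$ depending only on
$\eta$.

Condition on rows that satisfy \eqref{rip}. For each such $v$,
Hoeffding's inequality for the signs $\sigma_Q$ gives
\[
\Prob\bigl(\langle Z,v\rangle>\eta s\nu\bigr)
\le\exp\Bigl(-\frac{\eta^2s^2\nu^2}{4ms}\Bigr)
\le\exp\Bigl(-\frac{\eta^2\rho\kappa s}{2}\Bigr).
\]
Since $\kappa\to\infty$, a union bound shows that, with probability
$1-o(1)$, we have $\|Z_{S\cap J}\|_1\le\eta s\nu$ for all $S$ and $J$. With
\eqref{ThetaJ}, this proves \eqref{Theta}.

\medskip\noindent
\emph{Step 4: conclusion.}
Assume \eqref{rip}, \eqref{cancel} and \eqref{Theta}. Let $\bar x$ be
supported in a set $S$ of size $s$. Moving from $\bar x$ to $\bar x+h$
increases the objective of \eqref{l1l1} by at least
\[
\Psi(h)=\|h_{S^c}\|_1-\|h_S\|_1
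+\frac1\nu\bigl(\|A_Ch\|_1-\langle Z,h\rangle\bigr).
\]
By homogeneity, it suffices to prove $\Psi(h)>0$ for normalized $h$.
Decompose $Z=(Z-\psi(Z))+(I-M)\psi(Z)+M\psi(Z)$. By \eqref{cancel},
\[
\langle Z,h\rangle\le t\|h_{S^c}\|_1+\sum_{j\in S}\min\{|Z_j|,\nu\}|h_j|
+\delta\nu\|h\|_1+\delta\|A_Ch\|_1 .
\]
By \eqref{close}, the sum over $S$ is at most $\nu(\Theta+2\delta)$, and
$\|h_S\|_1\le\alpha+2\delta$. Using \eqref{params}, we obtain
\[
\Psi(h)\ge\frac\varepsilon4\|h_{S^c}\|_1+\varepsilon^2\alpha-\Theta-5\delta .
\]
The normalization and \eqref{close} give
$2\alpha+\|h_{S^c}\|_1\ge1-2\delta$. Therefore
\[
\Psi(h)\ge\frac{\varepsilon^2}{4}(1-2\delta)-\frac{\varepsilon^2}{8}-5\delta,
\]
which is positive for large $n$. \qed

\end{document}
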